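# Why Does the Minimum Norm Solution Forget Subclasses? A Two-Equation Proof of Class Collapse in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised contrastive learning (CL) can lose the features that distinguish subclasses of a class. Xue et al. (2023) explained this in a linear model: some minimizers of the loss retain the subclass feature, but those of minimum norm do not. Their proof classifies the critical points of the loss and then estimates eigenvectors of a noisy covariance matrix. We prove the same result, under the same assumptions, from two linear equations. One expresses minimality of the loss, and the other expresses minimality of the norm. The proof uses no eigenvalues, matrix inverses or perturbation estimates. It treats centered and uncentered subclass features together, and improves the bound on subclass alignment from $O(\sigma_\xi/\sqrt{mn})$ to the sharp $O(\sigma_\xi^2/(mn))$. We also give short proofs of the companion results on limited embedding size and on the joint loss.

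## 1. Introduction

A representation is useful when it retains the features that later tasks need. Contrastive learning does not always retain them. With supervision, the subclasses of a class may become indistinguishable, which is called *class collapse*. Without supervision, strong irrelevant features may displace the class feature, which is called *feature suppression*.

Xue et al. (2023) traced both failures to a preference for simple solutions. Their central result is that minimizing the supervised loss does not force class collapse on test data, whereas minimizing it with the smallest weights does (their Theorems 4.3, 4.4 and 4.7). We give an elementary proof of this result. Table 1 lists what we prove.

**Table 1.** Results and proof ingredients. CC is class collapse, FS is feature suppression, and SCL and UCL are supervised and unsupervised CL.

| Loss | Finding | Xue et al. | Here | Ingredient |
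|---|---|---|---|---|
| SCL | min loss $\not\Rightarrow$ CC | Thm 4.3 | Thm 4.3 | An explicit model |
| SCL | min loss and min norm $\Rightarrow$ CC | Thms 4.4, 4.7 | Thm 4.4 | Two linear equations |
| UCL | small embedding and min norm $\Rightarrow$ FS | Thm 5.1 | Thm 5.1 | Low-rank approximation, sorting |
| Joint | Both failures can be avoided | Thm 6.1 | Thm 6.1 | The same |

**Class Collapse in Supervised CL.** We follow only two vectors: the subclass feature, and the average of the training noise signed by subclass. Minimum loss gives one linear relation between their images under the model. Minimum norm gives another. Eliminating the noise term proves the theorem.

**Feature Suppression and the Joint Loss.** Among minimizers of the unsupervised or joint loss, the squared norm is a constant minus a weighted count of the retained features. The minimum norm solution therefore fills its free dimensions with the features of largest variance.

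## 2. Related Work

**Class Collapse in Supervised CL.** Graf et al. (2021) proved collapse of optimal training embeddings. Lee et al. (2025) and Vock et al. (2026) describe optimal embeddings for broader families of losses. Our question concerns unseen inputs, for which the parameterization also matters.

The closest work is Xue et al. (2023), to whom the model and the original theorems are due. Theirs is the only previous proof for this model that we know. It has three stages:

1. An analysis of critical points and invariant subspaces expresses the minimum norm solution through pseudoinverses (their Lemma B.2).
2. A block covariance matrix is diagonalized (their Lemma C.1).
3. The resulting expression is evaluated separately for zero and nonzero feature mean (their Corollary C.3).

Our class collapse proof needs none of these stages. We do keep their idea of building a non-collapsing minimizer from a direction orthogonal to the training data.

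**Theory of CL.** HaoChen et al. (2021) introduced the spectral contrastive loss and rewrote it as a sum of squares. Xue et al. (2023, Appendix I.1) record the supervised version of this identity when discussing future work. Kiani et al. (2022) derive minimum norm contrastive solutions through the inverse Gram matrix. We use that approach for the two companion results, but class collapse does not require it. Xue et al. (2024) study related questions for population losses in two-layer models.

**Minimum Norm Interpolation.** A minimum norm solution vanishes on directions orthogonal to the data. This is the projection argument behind the representer theorem (Schölkopf et al., 2001), and we include its one-line proof. High-dimensional noise is known to act as a ridge penalty (Kobak et al., 2020), which explains the form of our formulas.

## 3. Problem Formulation

We use the setting of Xue et al. (2023), writing $s,\mu,\sigma$ for their $y_{\rm sub},\mu_2,\sigma_\xi$.

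### 3.1. Data Distribution

Let $v_1,\dots,v_d$ be an orthonormal basis of $\mathbb R^d$, and let $K\ge3$. An input is $x=u+\xi$, where
$$u=y\phi_1v_1+(\mu+s\phi_2)v_2+\rho\phi_kv_k .$$
The class $y$, subclass $s$ and sign $\rho$ are uniform on $\{\pm1\}$. The index $k$ is uniform on $\{3,\dots,K\}$, and the noise $\xi$ is uniform on $\{\sigma v_1,\dots,\sigma v_d\}$ with $\sigma>0$. These five variables are independent. The strengths $\phi_j>0$ and the mean $\mu$ are constants.

**Assumption 3.1 (Balance).** Each value of $(y,s,k,\rho)$ occurs equally often among the $n$ original examples.

### 3.2. Data Augmentation

An augmentation keeps $u$ and redraws $\xi$ independently. Taking $m$ augmentations of each example gives $N=mn$ training inputs $x_i=u_i+\xi_i$. Set
$$\varepsilon=\sigma^2/N .$$

**Assumption 3.2 (Dimension and sample size).** We have $d=\omega(N^2)$ and $\varepsilon=o(1)$.

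Our bounds are non-asymptotic. Assumption 3.2 is used only to read off their orders.

### 3.3. Linear Model

The model is $f_\Theta(x)=Wx+b\in\mathbb R^p$, where $p\ge3$ and $\Theta=[W\ \ b]$. We write $f_i=f_\Theta(x_i)$.

### 3.4. Loss Function

Both losses have the form
$$-2\,\hat{\mathbb E}_{(i,j)\text{ positive}}\big[f_i^\top f_j\big]+\hat{\mathbb E}_{i,j}\big[(f_i^\top f_j)^2\big],$$
where $\hat{\mathbb E}$ is a uniform average over training indices and $i=j$ is allowed. For $\mathcal L_{\rm SCL}$, a pair is positive when $y_i=y_j$. For $\mathcal L_{\rm UCL}$, it is positive when both inputs come from the same original example.

A *minimum norm minimizer* is a global minimizer with least $\|\Theta\|_F$. One exists whenever the minimum is attained, since the set of minimizers is closed.

Throughout, *with high probability* means on the single event $\mathcal E$ of Appendix A, which has probability at least $1-2m^2n^2/d$.

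## 4. Two Linear Equations Force Class Collapse in Supervised CL

### 4.1. What Does the Loss Determine?

**Definition 4.1 (Class collapse).** Collapse is *exact* if $f_\Theta(x)$ is independent of $s$ for a fresh example. It is *asymptotic* if $\|Wv_2\|=O(\sigma/\sqrt{mn})$.

The first condition is the stronger form of exact collapse, given in the footnote to Definition 4.1 of Xue et al. It implies that every classifier of the embedding, linear or not, predicts $s$ with accuracy exactly $1/2$.

**Proposition 4.2.** *With high probability, the minimizers of $\mathcal L_{\rm SCL}$ are exactly the models with $f_i^\top f_j=1+y_iy_j$ for all $i,j$. Such models exist, and their training embeddings are constant on each class.*

This leaves room for the subclass feature to survive on test data.

**Theorem 4.3 (Minimum Loss $\not\Rightarrow$ Class Collapse).** *With high probability, $\mathcal L_{\rm SCL}$ has a minimizer with $\|Wv_2\|=1$. For this minimizer there is a unit vector $a$ with $a^\top b=0$ such that, for a fresh example and either value of $y$,*
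$$\Pr\big(s\,a^\top Wx=\phi_2\mid y\big)\ \ge\ 1-\frac{K+N}{d}=1-o(1).$$

### 4.2. What Does the Norm Add?

**Theorem 4.4 (Minimum Loss + Minimum Norm $\Rightarrow$ Class Collapse).** *With high probability, every minimum norm minimizer of $\mathcal L_{\rm SCL}$ satisfies*
$$Wv_2=\frac{\mu\varepsilon}{\phi_2^2+\varepsilon}\,b,\qquad \|b\|^2\le1+\phi_1^{-2}.$$
*If $\mu=0$, then $Wv_2=0$ and collapse is exact. For every $\mu$, we have $\|Wv_2\|=O(\sigma^2/(mn))$, so collapse is asymptotic.*

The proofs are in Appendix B. The idea is to consider the signed noise average $g=\hat{\mathbb E}_i[s_i\xi_i]$. The two subclasses have the same mean training embedding, so
$$\phi_2Wv_2+Wg=0.$$
On the training set, the subclass can be read from either $v_2$ or $g$. A minimum norm model puts no weight on the difference between these two readings, which gives
$$Wv_2-(\phi_2/\varepsilon)Wg=\mu b.$$
Eliminating $Wg$ yields the formula in the theorem.

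Two more averages show that the rate is sharp and that the class feature is learned.

**Proposition 4.5 (Exact alignments).** *In the setting of Theorem 4.4,*
$$\|Wv_1\|=\frac{\phi_1}{\phi_1^2+\varepsilon},\qquad \|Wv_2\|=\frac{|\mu|\,\varepsilon}{(1+\varepsilon)(\phi_2^2+\varepsilon)+\mu^2\varepsilon}.$$

## 5. Sorting Variances Explains Feature Suppression in Unsupervised CL

In this section and the next, $\mu=0$, as in the corresponding theorems of Xue et al. Define
$$\lambda_0=1,\qquad\lambda_1=\phi_1^2,\qquad\lambda_2=\phi_2^2,\qquad\lambda_k=\frac{\phi_k^2}{K-2}\quad(3\le k\le K).$$
Here $\lambda_0$ belongs to the bias, and the other numbers are the feature variances.

**Theorem 5.1 (Feature Suppression).** *Suppose $p\le K$ and at least $p$ of the $\lambda_k$ exceed $\lambda_1$. With high probability:*

1. *Some minimizer of $\mathcal L_{\rm UCL}$ has $\|Wv_1\|=\phi_1/(\phi_1^2+\varepsilon)=\Omega(1)$.*
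2. *Every minimum norm minimizer has $Wv_1=0$.*

The proof is in Appendix C. The loss is indifferent to which $p$ features are kept, while a feature of larger variance costs less norm.

## 6. The Joint Loss Can Keep Both Features

For a constant $\beta\in(0,1)$, let $\mathcal L_\beta=\beta\mathcal L_{\rm SCL}+(1-\beta)\mathcal L_{\rm UCL}$. The supervised term reserves two dimensions for the bias and the class. The remaining features compete for the other $p-2$.

**Theorem 6.1 (Joint Loss).** *Suppose $p\le K$ and $\phi_3\ge\dots\ge\phi_K$. With high probability, every minimum norm minimizer of $\mathcal L_\beta$ satisfies*
$$\|Wv_1\|=\frac{\phi_1}{\phi_1^2+\varepsilon},\qquad
\|Wv_2\|=\begin{cases}\dfrac{\sqrt{1-\beta}\,\phi_2}{\phi_2^2+\varepsilon}&\text{if }\lambda_2>\lambda_p,\\[2mm]0&\text{if }\lambda_2<\lambda_p.\end{cases}$$

The proof is also in Appendix C. Xue et al. assume $\phi_2^2>\phi_{p-2}^2/(K-2)$, which implies $\lambda_2>\lambda_p$ when $p\ge5$. For $p=3,4$, their index $p-2$ does not refer to an irrelevant feature, and our second case shows that a comparison with $\lambda_p$ is needed.

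## 7. Discussion

**Avoiding Collapse Requires Large Weights.** The first equation in Section 4.2 holds for every minimizer, and $\|g\|=\sqrt\varepsilon$. Hence every minimizer obeys
$$\|Wv_2\|\le\frac{\sigma}{\phi_2\sqrt{mn}}\,\|W\|_{\rm op}.$$
Asymptotic collapse therefore holds for all minimizers of bounded norm. In particular, Theorem 4.7 of Xue et al. needs only the first equation and the norm bound in Appendix B.3.

**Scope.** We do not revisit their analysis of early gradient descent (their Theorem 4.5) or their separate model of imperfect augmentation (their Theorem 5.4). We make no claim about which minimizer gradient descent selects.

## 8. Conclusion

In this model, a minimizer of the supervised loss can retain the subclass feature only by canceling it against memorized training noise. That cancellation costs norm. Two linear equations express these facts and give the class collapse theorem with its sharp rate.

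## Appendix A. Preliminaries

Let $\mathcal E$ be the event that the $N$ training noise directions are distinct and avoid $v_1,\dots,v_K$. Balance gives $K\le8(K-2)\le n\le N$. By a union bound,
$$\Pr(\mathcal E^c)\le\frac{NK+\binom N2}{d}\le\frac{2N^2}{d}.$$
We work on $\mathcal E$ from now on. There $\xi_j^\top x_i$ equals $\sigma^2$ if $i=j$ and $0$ otherwise. Define
$$g=\hat{\mathbb E}_i[s_i\xi_i],\qquad w=v_2-\frac{\phi_2}{\varepsilon}\,g.$$
Since $g^\top x_i=\varepsilon s_i$ and $v_2^\top x_i=\mu+\phi_2s_i$,
$$w^\top x_i=\mu\quad\text{for every }i.\tag{1}$$
We write $e_1,\dots,e_p$ for the standard basis of $\mathbb R^p$.

## Appendix B. Class Collapse in Supervised CL

### B.1. Proof of Proposition 4.2

Half of all pairs are positive. The quantity $1+y_iy_j$ equals $2$ on those pairs and $0$ on the others. Completing the square gives
$$\mathcal L_{\rm SCL}+2=\hat{\mathbb E}_{i,j}\big[(f_i^\top f_j-1-y_iy_j)^2\big].$$
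The model
$$f^\circ(x)=e_1+\frac{v_1^\top x}{\phi_1}\,e_2$$
sends $x_i$ to $e_1+y_ie_2$, so it makes every square vanish. The minimizers are therefore exactly the models that make every square vanish. For such a model, $y_i=y_j$ implies $\|f_i-f_j\|^2=2+2-4=0$. ∎

### B.2. Proof of Theorem 4.3

Let $r=w-(\mu/\sigma)\sum_{j>K}v_j$. By (1), $r^\top x_i=\mu-\mu=0$. Thus
$$f(x)=f^\circ(x)+(r^\top x)\,e_3$$
agrees with $f^\circ$ on the training set and is a minimizer. It has $Wv_2=e_3$ and $b=e_1$. Take $a=e_3$.

Independently of $y$, the noise of a fresh example avoids the $K$ feature directions and the $N$ training noise directions with probability $1-(K+N)/d$. In that case $g^\top x=0$, and
$$a^\top Wx=r^\top x=(\mu+s\phi_2)-\mu=s\phi_2.\qquad∎$$

### B.3. Proof of Theorem 4.4

**Minimum loss.** By Proposition 4.2, $f_i$ depends only on $y_i$. Balance then gives $\hat{\mathbb E}_i[s_if_i]=0$. It also gives $\hat{\mathbb E}_i[s_i]=0$ and $\hat{\mathbb E}_i[s_ix_i]=\phi_2v_2+g$. Hence
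$$\phi_2Wv_2+Wg=0.\tag{2}$$

**Minimum norm.** Let $q$ be a unit vector orthogonal to every $(x_i,1)$. Replacing $\Theta$ by $\Theta-\Theta qq^\top$ preserves all training embeddings and lowers $\|\Theta\|_F^2$ by $\|\Theta q\|^2$. So $\Theta q=0$. By (1), this applies to the direction of $(w,-\mu)$, giving
$$Wv_2-\frac{\phi_2}{\varepsilon}\,Wg=\mu b.\tag{3}$$

**Elimination.** Substituting (2) into (3) gives $(1+\phi_2^2/\varepsilon)Wv_2=\mu b$, which is the stated identity. Comparison with the minimizer $f^\circ$ gives
$$\|b\|^2\le\|\Theta\|_F^2\le1+\phi_1^{-2}.$$
Thus $\|Wv_2\|=O(\varepsilon)$, which is also $O(\sqrt\varepsilon)$.

If $\mu=0$, then $Wv_2=0$. The embedding of a fresh example is then a function of $(y,k,\rho,\xi)$, so it is independent of $s$. ∎

### B.4. Proof of Proposition 4.5

Let $g_0=\hat{\mathbb E}_i[\xi_i]$ and $g_1=\hat{\mathbb E}_i[y_i\xi_i]$, so that $g_0^\top x_i=\varepsilon$ and $g_1^\top x_i=\varepsilon y_i$. The vectors $(g_0,-\varepsilon)$ and $(g_1-\varepsilon v_1/\phi_1,\,0)$ are orthogonal to every $(x_i,1)$. As in (3),
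$$Wg_0=\varepsilon b,\qquad Wg_1=(\varepsilon/\phi_1)Wv_1.$$
Balance and Theorem 4.4 now give
$$\hat{\mathbb E}_i[f_i]=b+\mu Wv_2+Wg_0=\Big(1+\varepsilon+\frac{\mu^2\varepsilon}{\phi_2^2+\varepsilon}\Big)b,$$
$$\hat{\mathbb E}_i[y_if_i]=\phi_1Wv_1+Wg_1=\frac{\phi_1^2+\varepsilon}{\phi_1}\,Wv_1.$$
Both left sides have norm $1$, because $f_i^\top f_j=1+y_iy_j$ and $\hat{\mathbb E}_i[y_i]=0$. This determines $\|b\|$ and $\|Wv_1\|$. Substituting $\|b\|$ into Theorem 4.4 gives $\|Wv_2\|$. ∎

## Appendix C. Feature Suppression and the Joint Loss

Here $\mu=0$ and $p\le K\le n$. Nothing in Appendix B depends on this appendix.

### C.1. The Norm and the Loss in Terms of Training Embeddings

Append a coordinate equal to $1$ to each input, and call its basis vector $v_0$. Let $Z$ have columns $(x_i,1)/\sqrt N$. For $0\le k\le K$, put
$$h_k=Z^\top v_k/\sqrt{\lambda_k},\qquad c_k=\frac{\lambda_k}{\lambda_k+\varepsilon}.$$
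Balance makes the $h_k$ orthonormal. The weights $c_k$ are positive and ordered in the same way as the $\lambda_k$. On $\mathcal E$,
$$G:=Z^\top Z=\varepsilon I+\sum_k\lambda_kh_kh_k^\top,\qquad G^{-1}=\frac1\varepsilon\Big(I-\sum_kc_kh_kh_k^\top\Big).$$

For any $F\in\mathbb R^{p\times N}$, the equation $\Theta Z=F$ has the solution $\Theta=FG^{-1}Z^\top$. This is its unique solution of least norm, since any other adds rows orthogonal to the columns of $Z$. With $S=F^\top F$, this solution satisfies
$$\varepsilon\|\Theta\|_F^2=\operatorname{Tr}S-\sum_kc_k\,h_k^\top Sh_k,\qquad
\|\Theta v_k\|^2=\frac{\lambda_k}{(\lambda_k+\varepsilon)^2}\,h_k^\top Sh_k.\tag{4}$$

Let $P$ be the rank $n$ orthogonal projection that averages over the augmentations of each original example. Its range contains every $h_k$. Let $Q=h_0h_0^\top+h_1h_1^\top$, whose entries are $(1+y_iy_j)/N$.

The positive-pair averages in $\mathcal L_{\rm UCL}$ and $\mathcal L_{\rm SCL}$ are $\operatorname{Tr}(SP)$ and $\operatorname{Tr}(SQ)$. The other term of each loss is $\|S\|_F^2$. Writing $\mathcal L_0=\mathcal L_{\rm UCL}$, we obtain
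$$\mathcal L_\beta=\|S-T\|_F^2-\|T\|_F^2,\qquad T=Q+(1-\beta)(P-Q).$$

We use the Eckart–Young theorem (1936) in the following form. If $T$ is positive semidefinite with eigenvalues $\tau_1\ge\tau_2\ge\cdots$, its nearest matrices of rank at most $p$ in Frobenius norm are exactly the sums $\sum_{j\le p}\tau_jz_jz_j^\top$, where the $z_j$ are orthonormal and $Tz_j=\tau_jz_j$.

Since $S$ ranges over all positive semidefinite matrices of rank at most $p$, the minimizers are as follows.

- For $\beta=0$, $S=R$, where $R$ is any rank $p$ orthogonal projection with range inside that of $P$.
- For $0<\beta<1$, $S=Q+(1-\beta)R$, where $R$ is any rank $p-2$ orthogonal projection with range inside that of $P-Q$.

### C.2. Selecting the Features

In the first case, put $J=\{0,\dots,K\}$ and $\ell=p$. In the second, put $J=\{2,\dots,K\}$ and $\ell=p-2$. In both cases $1\le\ell<|J|$. Let $t_k=h_k^\top Rh_k$ for $k\in J$.

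**Lemma C.1.** *At a minimum norm minimizer, $t_k=0$ if $c_k$ is below the $\ell$-th largest weight in $J$. Likewise, $t_k=1$ if $c_k$ is above the $(\ell+1)$-th largest.*

*Proof.* By (4), minimizing the norm means maximizing $\sum_{k\in J}c_kt_k$. We have $0\le t_k\le1$ and $\sum_{k\in J}t_k\le\operatorname{Tr}R=\ell$. Let $c$ be either the $\ell$-th or the $(\ell+1)$-th largest weight. Then
$$\sum_{k\in J}c_kt_k\ \le\ \ell c+\sum_{k\in J}(c_k-c)t_k\ \le\ \ell c+\sum_{k\in J}\max(c_k-c,0).$$
The right side is the sum of the $\ell$ largest weights. It is attained when $R$ projects onto the corresponding $h_k$. Equality therefore holds at every maximizer, which forces $t_k=0$ for $c_k<c$ and $t_k=1$ for $c_k>c$. ∎

### C.3. Proof of Theorem 5.1

For part 1, let $R$ project onto the span of $h_0,\dots,h_{p-1}$ and apply (4). For part 2, at least $p$ weights exceed $c_1$, so Lemma C.1 gives $t_1=0$. Then (4) gives $Wv_1=0$. ∎

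### C.4. Proof of Theorem 6.1

We have $h_1^\top Sh_1=1$ and $h_2^\top Sh_2=(1-\beta)t_2$.

If $\lambda_2>\lambda_p$, every weight in $J$ that is at least $c_2$ has its index in $\{2,\dots,p-1\}$. There are at most $p-2$ such weights, so Lemma C.1 gives $t_2=1$.

If $\lambda_2<\lambda_p$, the $p-2$ weights $c_3,\dots,c_p$ exceed $c_2$, so $t_2=0$.

Substituting into (4) gives the stated values. ∎
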